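# The Cost of Uniform Stability in Constrained Linear $L_1$ Regression: Sharp Orders for Response and Predictor Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L_1$ regression estimate is not uniformly stable. We determine how stable an estimator can be if its sum of absolute residuals may exceed the minimum by a factor $1+\epsilon$, where $0<\epsilon\le 1/8$. Sensitivity is measured on the fitted values in the $L_1$ norm. It is taken in the worst case over sample sizes, linear constraints and full rank designs with $p\ge2$ columns and no zero row. The least possible sensitivity has order $\sqrt p/\epsilon$ for a change in one response and order $\sqrt{\log p}/\epsilon$ for a uniformly bounded change in all responses. For a small relative change in one row of predictors the order is $\sqrt p/\epsilon$. If that change preserves the current residual, the order for locally Lipschitz estimators is $(\log p)/\epsilon$. The lower bounds come from unconstrained problems with $O(p)$ observations. Each is matched, up to an absolute constant, by one of two explicit estimators whose bounds involve neither collinearity nor closeness to non-uniqueness.

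**Key words:** $L_1$ regression, sensitivity analysis, uniform stability, lower bounds, near-best approximation, Lewis weights.

**AMS subject classifications:** 62J05, 90C31, 41A65

## 1. Introduction

Suppose that a response vector $y\in\mathbb R^n$ is to be fitted by a linear model $X\beta$, where $X$ is an $n\times p$ matrix with rows $x_i^T$. Any linear equality and inequality constraints on $\beta$ define a polyhedron $\mathcal C$, assumed non-empty. The constrained $L_1$ regression problem is

$$\text{minimize}\quad S(\beta)=\|X\beta-y\|_1\quad\text{subject to}\quad\beta\in\mathcal C. \tag{1.1}$$

We write $s$ for the optimal value. Throughout, $X$ has rank $p$ and no zero row, $p\ge2$, and $0<\epsilon\le1/8$.

Building on Narula and Wellington (1985) and Dupačová (1992), Shi and Lukas (2005) found the effect on a nondegenerate solution of (1.1) of four kinds of perturbation:

- a change in one response (their Lemmas 3.1–3.3);
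- a change in all responses, bounded in the maximum norm (their Theorem 3.1);
- a change in one row of $X$ (their Theorems 4.1 and 4.2);
- a change in an active row that preserves its residual (their Theorem 4.3).

They concluded that a unique solution is stable, though not uniformly so. Their bounds deteriorate when the matrix of active equations is ill-conditioned and, for predictors, when the solution is nearly non-unique. Ellis (1998) showed that the instability near non-uniqueness is real.

Uniform bounds therefore require some departure from exact minimization. In this paper we find how much stability a given departure can buy. We call a map $T=T(X,y)\in\mathcal C$ an **$\epsilon$-estimator** if

$$S(T)\le(1+\epsilon)s\quad\text{for all data }(X,y).$$

The effect $\Delta T$ of a perturbation is measured by $\|X\Delta T\|_1$. A change in a row is measured, relative to the design, in the norm

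$$\|u\|_X=\max_{b\ne0}|u^Tb|/\|Xb\|_1 .$$

Both measures are unaffected by a linear change of parameters. Let $K_1(T),\dots,K_4(T)$ be the least constants, possibly infinite, for which the inequalities below hold at all data.

| Perturbation | Defining inequality | Optimal order |
|---|---|---|
| One response, any size | $\Vert X\Delta T\Vert_1\le K_1\lvert\Delta y_k\rvert$ | $\sqrt p/\epsilon$ |
| All responses, any size | $n^{-1}\Vert X\Delta T\Vert_1\le K_2\Vert\Delta y\Vert_\infty$ | $\sqrt{\log p}/\epsilon$ |
| One row, $\Delta x_k\to0$ | $\Vert X\Delta T\Vert_1\le\big(K_3(\Vert y\Vert_1+s)+o(1)\big)\Vert\Delta x_k\Vert_X$ | $\sqrt p/\epsilon$ |
| One row, $\Delta x_k\to0$ with $\Delta x_k^TT=0$ | $\Vert X\Delta T\Vert_1\le\big(K_4s+o(1)\big)\Vert\Delta x_k\Vert_X$ | $(\log p)/\epsilon$ |

The fourth inequality controls only some directions, so we put $K_4(T)=\infty$ unless $T$ is locally Lipschitz. Define

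$$K_j(p,\epsilon)=\sup_{n,\,\mathcal C}\ \inf_T K_j(T),$$

where the infimum is over $\epsilon$-estimators. Our result is the last column of the table: it gives each $K_j(p,\epsilon)$ up to absolute constant factors, jointly in $p$ and $\epsilon$.

The closest earlier work concerns near-best approximation. Al'brecht (1995) proved that, for subspaces of $L^1[0,1]$ of fixed dimension, the Lipschitz constant of a multiplicative $\epsilon$-selection has worst-case order $1/\epsilon$. This is the dependence of $K_1$ on $\epsilon$. As for the dimension, the Steiner point method (Przesławski and Yost (1989), Sellke (2020)) leads to an upper bound of order $p/\epsilon$. Projection constants give a lower bound of order $\sqrt p$ that does not grow as $\epsilon\to0$ (Grünbaum (1960), Lindenstrauss (1964)). We remove a factor $\sqrt p$ from the upper bound and show that the two known lower bounds multiply.

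Similar trade-offs have been studied for graph algorithms by Kumabe and Yoshida (2023) and for soft-max functions by Epasto et al. (2020). The latter authors found the order $(\log p)/\epsilon$ for the $\ell_\infty$ to $\ell_1$ Lipschitz constant of a soft-max. Their result suggested our example for $K_4$, but it assumes a Lipschitz bound in all directions. To our knowledge, none of the four joint orders was previously known for regression.

In Section 2 we construct the two estimators. Responses are treated in Section 3 (Theorem 3.1) and predictors in Section 4 (Theorems 4.1 and 4.2). Section 5 gives two illustrations. We have not tried to optimize the numerical constants.

## 2. Framework

A tilde marks an object belonging to the perturbed data $(X+\Delta X,y+\Delta y)$, and $\Delta$ marks its change. The vector of ones is $\mathbf 1$. The unit ball of $\|\cdot\|_X$ is the zonotope

$$Z=\{X^T\xi:\|\xi\|_\infty\le1\},\qquad\text{and}\qquad\|Xb\|_1=\max_{u\in Z}u^Tb .$$

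We use the following known result (Lewis (1978); for uniqueness see Cohen and Peng (2015)).

**Theorem 2.1** There is a unique positive definite matrix $M$ such that

$$M=\sum_i x_ix_i^T/c_i,\qquad c_i=(x_i^TM^{-1}x_i)^{1/2}. \tag{2.1}$$

Put $\theta_i=x_i/c_i$. All our constructions commute with linear changes of parameters, so we may take $M=I$ for the unperturbed design. In these *Lewis coordinates* the $\theta_i$ are unit vectors, $\sum c_i\theta_i\theta_i^T=I$ and $\sum c_i=p$. Hence $\|b\|_2\le\|Xb\|_1\le\sqrt p\|b\|_2$, and by duality

$$\|u\|_X\le\|u\|_2\le\sqrt p\,\|u\|_X. \tag{2.2}$$

In particular, the leverages $\ell_i=\|x_i\|_X$ satisfy $\sum\ell_i\le p$.

Given an $\epsilon$-estimator $T$ and a perturbation, define

$$\eta=\Delta y-\Delta X\,T,\qquad\delta=\sum_i\|\Delta x_i\|_X .$$

Then $\|\Delta Xb\|_1\le\delta\|Xb\|_1$ for all $b$. The residual vector at $\beta$ changes by $\Delta X(\beta-T)-\eta$. Since $S(T)\le2s$, we obtain for $\delta<1$

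$$|\tilde S(\beta)-S(\beta)|\le\|\eta\|_1+\delta\,(S(\beta)+2s),\qquad|\Delta s|\le\|\eta\|_1+3s\delta. \tag{2.3}$$

**Remark 2.1** (1) If $s=0$, then $\tilde S(T)=\|\eta\|_1$ and $\tilde S(\tilde T)\le2\|\eta\|_1$, so $(1-\delta)\|X\Delta T\|_1\le3\|\eta\|_1$. The local bounds (3.3) and (4.1) below then hold automatically, and we assume $s>0$ when proving them.

(2) If the upper limit of the difference quotients of a map is at most $K$ at every point of a segment, then the map is $K$-Lipschitz on that segment. We use this standard fact to pass from small perturbations to large ones.

The first estimator requires a probability density on $Z$ that changes slowly under translation. Define $\psi$ by $\psi(0)=0$ and $\psi'(v)=(2/\pi)\arctan(v/\pi)$. Then

$$|\psi'|<1,\qquad\psi''(v)=\frac2{\pi^2+v^2},\qquad v\psi'(v)-\psi(v)=\log(1+v^2/\pi^2).$$

Let $\Psi(z)=\sum c_i\psi(\theta_i^Tz)$. Its Hessian $H$ is positive definite, so

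$$z\mapsto g=\nabla\Psi(z)=\sum_i\psi'(\theta_i^Tz)\,x_i \tag{2.4}$$

is a diffeomorphism of $\mathbb R^p$ onto an open set $U\subset Z$. On $U$ put

$$V(g)=g^Tz-\Psi(z)=\sum_ic_i\log\big(1+(\theta_i^Tz)^2/\pi^2\big).$$

This is the Legendre transform of $\Psi$, so $\nabla V=z$ and $\nabla^2V=H^{-1}$. Let $F=e^{-V}$ on $U$ and $F=0$ elsewhere, and let $f=F/\int F$. For functions of $g$ or $z$, the symbol $\mathbb E$ denotes expectation under $f$.

**Lemma 2.1** The density $f$ is even and continuously differentiable on $\mathbb R^p$. In Lewis coordinates, $\mathbb E(u^Tz)^2\le\pi^2\|u\|_2^2$ for all $u$. Consequently

$$\int|u^T\nabla f|\,dg\le\pi\sqrt p\qquad(u\in Z). \tag{2.5}$$

**Proof** Evenness is clear. For $z\ne0$, apply the inequality $\log(1+ar)\ge a\log(1+r)$, valid for $0\le a\le1$ and $r\ge 0$, with $a=(\theta_i^Tz)^2/\|z\|_2^2$. Summing with weights $c_i$ gives

$$F\le(1+\|z\|_2^2/\pi^2)^{-1}. \tag{2.6}$$

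As $g$ approaches the boundary of $U$ we have $\|z\|_2\to\infty$. Thus $F$ and $\nabla F=-Fz$ both tend to zero there, and $F$ is continuously differentiable. By (2.6), the matrix $\mathbb Ezz^T$ is finite. Let $\lambda$ be its largest eigenvalue and $u$ a corresponding unit eigenvector.

On $U$,

$$u^T\nabla(F\,u^Tz)=F\,\big(u^TH^{-1}u-(u^Tz)^2\big).$$

Since $F\,u^Tz$ tends to zero at the boundary, integration along lines parallel to $u$ gives $\lambda=\mathbb E\,u^TH^{-1}u$. With $w=H^{-1}u$, the Cauchy–Schwarz inequality gives

$$u^TH^{-1}u=\sum_ic_i(\theta_i^Tu)(\theta_i^Tw)\le\Big(\sum_i\frac{c_i(\theta_i^Tu)^2}{\psi''(\theta_i^Tz)}\Big)^{1/2}(w^THw)^{1/2}.$$

Now $w^THw=u^TH^{-1}u$, and therefore

$$\lambda\le\sum_ic_i(\theta_i^Tu)^2\,\frac{\pi^2+\mathbb E(\theta_i^Tz)^2}2\le\frac{\pi^2+\lambda}2 .$$

Hence $\lambda\le\pi^2$. Finally, for any $u$ we have $\int|u^T\nabla f|=\mathbb E|u^Tz|\le\pi\|u\|_2$, and (2.5) follows from (2.2). ■

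**Remark 2.2** For $X=I$, the density is a product of the densities $\cos^2(\pi g_j/2)$, which minimize Fisher information on $[-1,1]$ (see Huber (1974)). In general it is a supremal convolution of these, of the kind used by Barthe (1998).

Let $t=\epsilon/(1+\epsilon)\le1/9$. For $\|g\|_X<2$, let $\beta(g)$ attain the minimum in

$$\varphi(g)=\min_{\beta\in\mathcal C}\{S(\beta)-t\,g^T\beta\}.$$

The objective is coercive, so a minimizer exists. The function $\varphi$ is finite and concave. It is therefore locally Lipschitz, and for almost every $g$ the minimizer is unique and equals $-\nabla\varphi(g)/t$. Comparison with a solution $\bar\beta$ of (1.1) gives

$$S(\beta(g))-s\le t\,g^T(\beta(g)-\bar\beta)\le2t\,(S(\beta(g))+s),\qquad\text{so}\quad S(\beta(g))\le\tfrac{11}7s. \tag{2.7}$$

**Definition 2.1** The *averaged estimator* is $T_A=\int\beta(g)f(g)\,dg$.

This is a version of the functional Steiner point of Sellke (2020), with $f$ in place of the uniform density on $Z$.

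For the second estimator, let $\tau=\epsilon/2$, $L=\lceil\log_2(8p)\rceil$ and

$$\rho(v)=\sqrt{v^2+\tau^2}+\frac\tau L\sum_{j=1}^L\Big(\sqrt{v^2+4^j}-2^j\Big),\qquad a_i=\frac1{2n}+\frac{\ell_i}{2p}.$$

Note that $\sum a_i\le1$. The sum in $\rho$ acts like an entropy penalty, spreading a small amount of curvature over $L$ scales. We have

$$|v|\le\rho(v)\le(1+\tau)|v|+\tau,\qquad|\rho'(v)|\le1+\tau, \tag{2.8A}$$

$$0<\rho''(v)\le\tau^{-1}+\tau,\qquad|v|\rho''(v)\le1,\qquad v^2\rho''(v)\le\tau(1+|v|), \tag{2.8B}$$

$$\rho''(v)\ge\frac\tau{6L(1+|v|)}\qquad\text{if }|v|\le2^L. \tag{2.8C}$$

For (2.8B), the second derivative $k=h^2(v^2+h^2)^{-3/2}$ of $\sqrt{v^2+h^2}$ satisfies $k\le1/h$, $|v|k\le1/2$ and $v^2k\le h$. For (2.8C), take the least $j\ge1$ with $h=2^j\ge|v|$. Then $h\le2(1+|v|)$ and $k\ge2^{-3/2}/h$.

**Definition 2.2** If $s>0$, the *smoothed estimator* $T_M$ is the unique minimizer over $\mathcal C$ of

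$$R(\beta)=\sum_isa_i\,\rho\Big(\frac{x_i^T\beta-y_i}{sa_i}\Big).$$

If $s=0$, it is the exact fit.

**Lemma 2.2** Both $T_A$ and $T_M$ are $\epsilon$-estimators.

**Proof** By (2.4), $g=X^T\xi$ on $U$, where $\|\xi\|_\infty\le1$ and $\xi$ is an odd function of $g$. The first inequality in (2.7) gives

$$S(\beta(g))-s\le tS(\beta(g))-t\,\xi^T(X\bar\beta-y).$$

Since $\mathbb E\xi=0$, we get $\mathbb ES(\beta(g))\le s/(1-t)=(1+\epsilon)s$. The claim for $T_A$ follows from the convexity of $S$ and $\mathcal C$. For $T_M$, (2.8A) gives $S(T_M)\le R(T_M)\le R(\bar\beta)\le(1+2\tau)s$. ■

## 3. Perturbations to the responses

We begin with the upper bounds.

**Lemma 3.1** If $X$ is fixed, then for every $\Delta y$,

$$\|X\Delta T_A\|_1\le\pi\sqrt p\,(1+1/\epsilon)\,\|\Delta y\|_1. \tag{3.1}$$

**Proof** For $u\in Z$, integration by parts gives

$$u^T\int(\tilde\beta(g)-\beta(g))f\,dg=\frac1t\int(\tilde\varphi-\varphi)\,u^T\nabla f\,dg .$$

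Maximizing over $u$ and using (2.5),

$$\Big\|X\int(\tilde\beta(g)-\beta(g))f\,dg\Big\|_1\le\frac{\pi\sqrt p}t\,\sup_Z|\tilde\varphi-\varphi|. \tag{3.2}$$

The supremum is at most $\|\Delta y\|_1$. ■

The next lemma also allows $X$ to change, as required in Section 4.

**Lemma 3.2** At any data, every sufficiently small perturbation satisfies

$$\|X\Delta T_M\|_1\le\epsilon^{-1}\big(40\sqrt{Ln}\,\|\eta\|_2+1700\,Ls\delta\big). \tag{3.3}$$

**Proof** Write $T=T_M$ and

$$v_i=\frac{x_i^TT-y_i}{sa_i},\qquad d=\tilde X\Delta T,\qquad D=\|d\|_1 .$$

Then $\sum a_i|v_i|\le2$ and $\|X\Delta T\|_1\le D/(1-\delta)$. The objective $R$ is continuous in the data, and its minimizer is unique and locally bounded. Hence $\tilde v_i\to v_i$ as the perturbation tends to zero. All estimates below are for sufficiently small perturbations.

The optimality conditions for the two problems give $\sum\rho'(\tilde v_i)d_i\le0$ and $\sum\rho'(v_i)x_i^T\Delta T\ge0$. By (2.8A),

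$$\sum_i\big(\rho'(\tilde v_i)-\rho'(v_i)\big)d_i\le(1+\tau)\delta\|X\Delta T\|_1\le2\delta D .$$

From the definitions,

$$\tilde s\tilde a_i(\tilde v_i-v_i)=d_i-\eta_i-a_iv_i\Delta s-\tilde sv_i\Delta a_i .$$

By the mean value theorem there are numbers $k_i=(1+o(1))\rho''(v_i)/a_i$ such that

$$Q:=\sum_ik_id_i^2\le\sum_ik_id_i(\eta_i+a_iv_i\Delta s)+\tilde s\sum_ik_i|v_id_i\Delta a_i|+2\tilde s\delta D. \tag{3.4}$$

The first sum on the right is at most $AQ^{1/2}$, where

$$A=\Big(\sum k_i\eta_i^2\Big)^{1/2}+|\Delta s|\Big(\sum k_ia_i^2v_i^2\Big)^{1/2}.$$

Using $a_i\ge1/(2n)$, (2.8B), (2.3) and $\tau\le1/16$,

$$A\le(1+o(1))\Big[\sqrt{2n(\tau^{-1}+\tau)}\,\|\eta\|_2+\sqrt{3\tau}\,\big(\sqrt n\|\eta\|_2+3s\delta\big)\Big]\le2\sqrt{n/\tau}\,\|\eta\|_2+2s\delta .$$

For the second sum, $\|\tilde Xb\|_1$ lies between $(1\mp\delta)\|Xb\|_1$. This implies $|\Delta\ell_i|\le(\delta\ell_i+\|\Delta x_i\|_X)/(1-\delta)$, and so

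$$|\Delta a_i|\le(1+o(1))\big(\delta a_i+\|\Delta x_i\|_X/(2p)\big).$$

Also $|d_i|\le\tilde\ell_iD\le2p\tilde a_iD$ and $k_i|v_i|\le(1+o(1))/a_i$. Hence $\sum k_i|v_id_i\Delta a_i|\le(2+o(1))\delta D$. Now (3.4) gives $Q\le AQ^{1/2}+5s\delta D$, and therefore

$$Q\le A^2+10s\delta D. \tag{3.5}$$

It remains to bound $D$ in terms of $Q$. Let $O=\{i:|v_i|>2^L\}$. Since $2^L\ge8p$, we have $\sum_Oa_i\le1/(4p)$, so $\sum_O\ell_i\le1/2$. Thus $\sum_O|d_i|\le(1/2+o(1))D$. By the Cauchy–Schwarz inequality and (2.8C),

$$D^2\le(4+o(1))\,Q\sum_{i\notin O}k_i^{-1}\le(4+o(1))\frac{18L}\tau Q\le\frac{81L}\tau Q .$$

With (3.5), this yields

$$D\le9\sqrt{L/\tau}\,A+810(L/\tau)s\delta\le\tau^{-1}\big(18\sqrt{Ln}\,\|\eta\|_2+813Ls\delta\big),$$

and (3.3) follows. ■

The lower bounds rest on the fact that a map close to the identity has a large divergence on average. This use of integration by parts is familiar from tracing arguments in data privacy (Dwork et al. (2015)).

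**Lemma 3.3** Let $\Phi:[-1,1]^m\to\mathbb R^m$ be Lipschitz, with $\|\Phi(b)-b\|_1\le\kappa m$ for all $b$. If $b$ is uniform on the cube and $\omega_j=1-|b_j|$, then

$$\mathbb E\sum_j\omega_j\,\partial_j\Phi_j(b)\ge(1/2-\kappa)m .$$

**Proof** Since $\omega_j$ vanishes at $b_j=\pm1$, the left side equals $\mathbb E\sum_j\operatorname{sign}(b_j)\Phi_j(b)$. This is at least $\mathbb E\|b\|_1-\kappa m$. ■

We also use Khintchine's inequality $\mathbb E|\zeta^Tb|\ge\|b\|_2/\sqrt2$, where $\zeta$ is a vector of independent uniform signs (Szarek (1976)).

**Lemma 3.4** Let $m\ge1$ and $N=100m$. There is an $N\times m$ matrix $W$ with entries $\pm2\sqrt m/N$ that has the following properties.

1. $\|Wb\|_1\ge\|b\|_1$ for all $b$.
2. Suppose $\Gamma:\mathbb R^N\to\mathbb R^m$ is $\Lambda$-Lipschitz for the $L_1$ norms, and $\|\Gamma(Wb)-b\|_1\le m/4$ for $b\in[-1,1]^m$. Then $\Lambda\ge\sqrt m/8$.

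**Proof** Let $\sigma_1,\dots,\sigma_N$ be independent uniform sign vectors in $\mathbb R^m$. Symmetrization and the contraction principle (Ledoux and Talagrand (1991, Chapters 4 and 6)) give

$$\mathbb E\sup_{\|b\|_2=1}\Big(\mathbb E|\sigma_1^Tb|-\frac1N\sum_i|\sigma_i^Tb|\Big)\le\frac2N\mathbb E\sup_{\|b\|_2=1}\sum_i\zeta_i|\sigma_i^Tb|\le\frac2N\mathbb E\Big\|\sum_i\zeta_i\sigma_i\Big\|_2\le\frac15 .$$

Since $1/\sqrt2-1/5>1/2$, some choice of the $\sigma_i$ satisfies $N^{-1}\sum|\sigma_i^Tb|\ge\|b\|_2/2$ for all $b$. Give $W$ the rows $2\sqrt m\,\sigma_i^T/N$. Then $\|Wb\|_1\ge\sqrt m\|b\|_2\ge\|b\|_1$.

For the second property, smooth $\Gamma$ by convolution. This keeps the Lipschitz bound and increases the approximation error by an arbitrarily small amount. For $\Phi(b)=\Gamma(Wb)$, the chain rule gives

$$\sum_j\omega_j\partial_j\Phi_j=\sum_{i=1}^N\sum_j\omega_jW_{ij}\,\partial_i\Gamma_j\le\frac{2\sqrt m}N\sum_{i=1}^N\|\partial_i\Gamma\|_1\le2\sqrt m\,\Lambda .$$

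Applying Lemma 3.3 and letting the smoothing tend to zero, we get $m/4\le2\sqrt m\Lambda$. ■

**Theorem 3.1** For $p\ge2$ and $0<\epsilon\le1/8$,

$$\frac{\sqrt p}{32\epsilon}\le K_1(p,\epsilon)\le\pi\sqrt p\Big(1+\frac1\epsilon\Big),\qquad\frac{\sqrt{\lfloor\log_2p\rfloor}}{46\epsilon}\le K_2(p,\epsilon)\le\frac{40\sqrt{\lceil\log_2(8p)\rceil}}\epsilon .$$

For given $p$ and $\epsilon$, each lower bound holds on a single design with $O(p)$ rows and no constraints.

**Proof** The upper bounds follow from Lemmas 3.1 and 3.2, Remark 2.1(2) and $\|\Delta y\|_2\le\sqrt n\|\Delta y\|_\infty$. Now let $T$ be any $\epsilon$-estimator.

(i) *One response.* Take $W$ from Lemma 3.4 with $m=p$. Consider the problem with $102p$ equations and objective

$$S(\beta)=\|\beta-\mathbf 1\|_1+\|\beta+\mathbf 1\|_1+8\epsilon\|W\beta-v\|_1. \tag{3.6}$$

Only the responses $8\epsilon v$ will vary. Write $\Gamma(v)$ for the estimate.

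The first two terms sum to at least $2p$, with equality on $[-1,1]^p$. If $v=Wb$ with $b$ in this cube, then $s=2p$. Hence $8\epsilon\|W(\Gamma(v)-b)\|_1\le2p\epsilon$, and so $\|\Gamma(Wb)-b\|_1\le p/4$.

Changing the responses one at a time gives

$$2\|\Delta\Gamma\|_1\le\|X\Delta T\|_1\le8\epsilon K_1(T)\|\Delta v\|_1 .$$

By Lemma 3.4, $4\epsilon K_1(T)\ge\sqrt p/8$.

(ii) *All responses.* Let $m=\lfloor\log_2p\rfloor$, and let $B$ be an $m\times p$ matrix of signs whose columns include every vector in $\{-1,1\}^m$. Consider

$$S(\beta)=\|\beta\|_1+|\mathbf 1^T\beta-1|+\frac{4\epsilon}m\|B\beta-b\|_1. \tag{3.7}$$

We represent each of the last $m$ absolute values by $r=\lceil(p+1)/m\rceil$ identical equations, each scaled by $4\epsilon/(mr)$. Then $n=p+1+mr\le2mr$. We may assume $K_2(T)<\infty$. As a function of $b$, the estimate satisfies

$$\|\Delta T\|_1\le\|X\Delta T\|_1\le8\epsilon K_2(T)\|\Delta b\|_\infty .$$

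The first two terms of (3.7) sum to at least 1, with equality at every probability vector. Each $b\in[-1,1]^m$ is a convex combination of the columns of $B$. For such $b$ we therefore have $s=1$ and $\|BT-b\|_1\le m/4$.

Let $\Phi=BT$. At a point of differentiability, the Cauchy–Schwarz and Khintchine inequalities give

$$\sum_j\omega_j\partial_j\Phi_j=\sum_{k=1}^p\sum_j\omega_jB_{jk}\partial_jT_k\le\sqrt m\sum_k\|\nabla T_k\|_2\le\sqrt{2m}\;\mathbb E_\zeta\sum_k|\zeta^T\nabla T_k|.$$

The last sum is the $L_1$ norm of the derivative of $T$ in the direction $\zeta$, so it is at most $8\epsilon K_2(T)$. Lemma 3.3 now gives $m/4\le8\sqrt{2m}\,\epsilon K_2(T)$, and $32\sqrt2<46$. ■

**Remark 3.1** (1) By Lemma 3.2, the order of $K_2$ is the same if $\|\Delta y\|_\infty$ is replaced by the root mean square of $\Delta y$.

(2) Randomization does not avoid these lower bounds. If a feasible random estimate has expected objective at most $(1+\epsilon)s$, then its mean is an $\epsilon$-estimator. The mean moves no further than the estimate does on average.

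(3) The estimator $T_A$ still resists gross errors in $y$. Suppose a set $I$ of equations satisfies $\sum_{i\in I}|x_i^Tb|\le\kappa\|Xb\|_1$ for all $b$, where $2\kappa+t<1$. For $\beta_0\in\mathcal C$, put $s_0=\sum_{i\notin I}|x_i^T\beta_0-y_i|$. With $g\in Z$ and $b=\beta(g)-\beta_0$,

$$t\|Xb\|_1\ge S(\beta(g))-S(\beta_0)\ge(1-2\kappa)\|Xb\|_1-2s_0 .$$

Hence $\|X(T_A-\beta_0)\|_1\le2s_0/(1-2\kappa-t)$, whatever the responses in $I$.

## 4. Perturbations to the predictors

A change in $X$ alters the density $f$ as well as the objective. We first bound this effect.

**Lemma 4.1** As $\Delta X\to0$, we have $\int|\tilde f-f|\,dg\le(12\sqrt p+o(1))\,\delta$.

**Proof** Use Lewis coordinates for $X$, and let $\|\cdot\|_*$ be the trace norm. For a symmetric matrix $Y$, its spectral decomposition shows that $\sum c_i|\theta_i^TY\theta_i|\le\|Y\|_*$. The derivative with respect to $M$ of $M-\sum x_ix_i^T/c_i$ is the map

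$$Y\mapsto Y-\tfrac12\sum_ic_i(\theta_i^TY\theta_i)\theta_i\theta_i^T,$$

which is therefore invertible. By the implicit function theorem and Theorem 2.1, $M$ and the $c_i$ are smooth functions of $X$.

Let a dot denote the derivative in the direction $\Delta X$. Put $A=\sum\|\Delta x_i\|_2$, so that $A\le\sqrt p\,\delta$ by (2.2). Differentiating (2.1),

$$\dot c_i=\theta_i^T\Delta x_i-\tfrac12c_i\theta_i^T\dot M\theta_i,\qquad\dot M=\sum_i\big(\Delta x_i\theta_i^T+\theta_i\Delta x_i^T-\dot c_i\theta_i\theta_i^T\big).$$

Thus $\sum|\dot c_i|\le A+\frac12\|\dot M\|_*$ and $\|\dot M\|_*\le2A+\sum|\dot c_i|$. It follows that $\sum|\dot c_i|\le4A$.

At fixed $g\in U$, the Legendre transform satisfies

$$\dot V(g)=-\dot\Psi(z)=\sum_i\dot c_i\log\big(1+(\theta_i^Tz)^2/\pi^2\big)-\sum_i\psi'(\theta_i^Tz)\,\Delta x_i^Tz .$$

Locally uniformly in $X$, all first derivatives of $V$ are $O(1+\|z\|_2)$, while $F=O((1+\|z\|_2)^{-2})$ by (2.6). So $F$ and its first derivatives tend to zero at the boundary of the open set $\{(X,g):g\in U\}$. Hence $f$ is continuously differentiable jointly in $X$ and $g$, with locally bounded support, and $\int|\tilde f-f|=\int|\dot f|+o(\delta)$.

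By Lemma 2.1 and Jensen's inequality, $\mathbb E|\dot V|\le(4\log2+\pi)A\le6A$. Since $\dot f=-f\,(\dot V-\mathbb E\dot V)$, we obtain $\int|\dot f|\le12A$. ■

**Theorem 4.1** Let $p\ge2$ and $0<\epsilon\le1/8$. At any data, every sufficiently small perturbation satisfies

$$\|X\Delta T_A\|_1\le\frac{\sqrt p}\epsilon\big(4\|\eta\|_1+21s\delta\big). \tag{4.1}$$

Moreover,

$$\frac{\sqrt{p-1}}{192\epsilon}\le K_3(p,\epsilon)\le\frac{29\sqrt p}\epsilon .$$

The lower bound holds without constraints, with $O(p)$ rows, and with only one entry of $X$ perturbed at a time.

**Proof** For a small perturbation, $\beta(g)$ and $\tilde\beta(g)$ are both defined on a neighbourhood of $Z\cup\tilde Z$. By (2.7) and (2.3), the value of $S$ at each is at most $2s$. Hence, on $Z\cup\tilde Z$,

$$|\tilde\varphi-\varphi|\le\|\eta\|_1+4s\delta,\qquad\|X(\tilde\beta(g)-T_A)\|_1\le4s .$$

Write

$$\Delta T_A=\int(\tilde\beta(g)-\beta(g))f\,dg+\int(\tilde\beta(g)-T_A)(\tilde f-f)\,dg .$$

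The derivation of (3.2) applies unchanged to the first integral, and Lemma 4.1 applies to the second. Therefore

$$\|X\Delta T_A\|_1\le\frac{\pi\sqrt p}t\big(\|\eta\|_1+4s\delta\big)+(48\sqrt p+o(1))s\delta .$$

Since $\pi/t\le3.54/\epsilon$ and $48\le6/\epsilon$, this proves (4.1). If $\Delta y=0$, then $\|\eta\|_1\le\delta(\|y\|_1+2s)$, which gives the upper bound on $K_3$.

For the lower bound, we move the vector $v$ of (3.6) into a column of the design. Let $m=p-1$ and take $W$ from Lemma 3.4. With parameters $(\beta,\beta_0)\in\mathbb R^m\times\mathbb R$, consider

$$S(\beta,\beta_0)=\|\beta-\mathbf 1\|_1+\|\beta+\mathbf 1\|_1+m|\beta_0-1|+8\epsilon\|W\beta-\beta_0v\|_1 .$$

For every $v$ we have $s\le\|y\|_1=3m$. Let $T=(\Gamma(v),\Gamma_0(v))$ be the value of an $\epsilon$-estimator. If $v=Wb$ with $b\in[-1,1]^m$, then $s=2m$. Since $8\epsilon\le1$,

$$8\epsilon\|\Gamma-b\|_1\le8\epsilon\|W(\Gamma-\Gamma_0b)\|_1+m|\Gamma_0-1|\le2m\epsilon,$$

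so $\|\Gamma(Wb)-b\|_1\le m/4$.

A change in $v_i$ alters one entry of $X$. Because of the third term of $S$, it has $\|\Delta x_k\|_X\le8\epsilon|\Delta v_i|/m$. Thus

$$2\|\Delta\Gamma\|_1\le(48\epsilon K_3(T)+o(1))|\Delta v_i| .$$

By Remark 2.1(2), applied to one coordinate at a time, $\Gamma$ is $24\epsilon K_3(T)$-Lipschitz for the $L_1$ norms. Lemma 3.4 completes the proof. ■

In this example the predictor perturbation acts by shifting a residual. We now exclude that mechanism. For the exact estimate, what remains is a change in the multipliers, which produces a jump when the solution becomes non-unique. The next theorem shows that this instability is much cheaper to remove, although its cost still grows with $p$.

**Theorem 4.2** There is an absolute constant $c>0$ such that, for $p\ge2$ and $0<\epsilon\le1/8$,

$$\frac{c\log p}\epsilon\le K_4(p,\epsilon)\le\frac{1700\lceil\log_2(8p)\rceil}\epsilon .$$

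The lower bound holds without constraints and with $n=p+1$.

**Proof** The coefficients in (3.3) are locally bounded in the data, so $T_M$ is locally Lipschitz by Remark 2.1(2). Taking $\eta=0$ in (3.3) gives the upper bound.

Let $T$ be an $\epsilon$-estimator with $K=K_4(T)<\infty$. Consider

$$S(\beta)=\|\beta\|_1+|x^T\beta-1|,\qquad x_j=e^{z_j},\quad z\in(2,9)^p .$$

Put $z^*=\max_jz_j$, $\mu=e^{z^*}$ and $q=x^TT$. Here $s=1/\mu$, so

$$\mu\|T\|_1+\mu|q-1|\le1+\epsilon .$$

Since $\mu>4$, this implies $q\ge1/2$ and $\mu\|T\|_1\le(1+\epsilon)(1-|q-1|)\le(1+\epsilon)q$.

Define the locally Lipschitz functions $\alpha_j(z)=x_jT_j/q$. They sum to 1, and $\sum|\alpha_j|e^{z^*-z_j}\le1+\epsilon$. Hence

$$\sum_j\alpha_j=1,\qquad\|\alpha\|_1\le2,\qquad\sum_j|\alpha_j|(z^*-z_j)\le\epsilon. \tag{4.2}$$

Suppose $z$ moves with velocity $h$, where $h^T\alpha=0$, and let $\circ$ denote the entrywise product. Then $\dot x=x\circ h$ satisfies $\dot x^TT=0$ and $\|\dot x\|_X\le\mu\|h\|_\infty$. Since $T$ is locally Lipschitz, its derivative along the motion, when it exists, is its directional derivative along $\dot x$. The definition of $K_4$ then gives

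$$\|\dot T\|_1+|x^T\dot T|\le K\|h\|_\infty .$$

Also $\dot\alpha=h\circ\alpha+(x\circ\dot T-\alpha\,x^T\dot T)/q$. Therefore

$$\|\dot\alpha-h\circ\alpha\|_1\le\Lambda\|h\|_\infty,\qquad\Lambda=2e^9K. \tag{4.3}$$

We derive two lower bounds on $\Lambda$.

(i) Start from $z_1=5-4\epsilon$ and $z_j=5$ for $j>1$. Follow the equation $\dot z=e_1-\alpha_1(z)\mathbf 1$ for time $8\epsilon$, where $e_1$ is the first coordinate vector. The velocity is orthogonal to $\alpha$ and has maximum norm at most 3. Since $|\alpha_1|\le2$ and $8\epsilon\le1$, the path stays in $[3,8]^p$.

Each difference $z_1-z_j$, $j>1$, rises from $-4\epsilon$ to $4\epsilon$. By (4.2), $\alpha_1\le1/4$ at the start and $\alpha_1\ge3/4$ at the end. By (4.3), at almost every time,

$$\dot\alpha_1\le\alpha_1(1-\alpha_1)+3\Lambda\le\tfrac14+3\Lambda .$$

Thus $1/2\le8\epsilon(1/4+3\Lambda)$, and so

$$\epsilon\Lambda\ge1/96. \tag{4.4}$$

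(ii) Let $z=\lambda\mathbf 1+u$, where $\lambda,u_1,\dots,u_p$ are independent. Take $\lambda$ uniform on $[3,4]$, and give each $u_j$ a density proportional to $e^{-\gamma u_j}$ on $[0,4\epsilon]$, with $\gamma=(\log p)/(2\epsilon)$. Put

$$\omega(r)=1-\frac{|r-2\epsilon|}{2\epsilon},\qquad\Omega=\operatorname{diag}(\omega(u_j)),\qquad P=I-\mathbf 1\alpha^T .$$

Almost surely $T$ is differentiable at $z$. Let $J$ be the Jacobian of $\alpha$ there. Then

$$\operatorname{tr}(\Omega J)=\operatorname{tr}(\Omega JP)+\alpha^T\Omega J\mathbf 1 .$$

For a sign vector $\zeta$, the vector $P\zeta$ is orthogonal to $\alpha$ and has maximum norm at most 3. By (4.2) and (4.3),

$$\operatorname{tr}(\Omega JP)=\mathbb E_\zeta\,\zeta^T\Omega JP\zeta\le3(2+\Lambda).$$

The direction $\mathbf 1$ is not controlled by (4.3). However, the remaining term is an exact derivative:

$$\alpha^T\Omega J\mathbf 1=\frac\partial{\partial\lambda}\ \frac12\sum_j\omega(u_j)\alpha_j^2 .$$

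The function being differentiated takes values in $[0,2]$, so the mean of this term over $\lambda$ is at most 2. Hence

$$\mathbb E\operatorname{tr}(\Omega J)\le8+3\Lambda. \tag{4.5}$$

On the other hand, $\omega$ vanishes at both ends of $[0,4\epsilon]$. Integration by parts in each $u_j$ gives

$$\mathbb E\operatorname{tr}(\Omega J)=\mathbb E\sum_j\alpha_j\big(\gamma\omega(u_j)-\omega'(u_j)\big).$$

Let $u^*=\max_ju_j$. Since $|\omega'|=1/(2\epsilon)$, (4.2) implies $\sum\alpha_j\omega(u_j)\ge\omega(u^*)-1/2$ and $|\sum\alpha_j\omega'(u_j)|\le1/\epsilon$. Thus

$$\mathbb E\operatorname{tr}(\Omega J)\ge\frac{\log p}{4\epsilon}-\frac{\mathbb E|\gamma u^*-\log p|}{2\epsilon}-\frac1\epsilon. \tag{4.6}$$

Each $\gamma u_j$ is a standard exponential variable conditioned to be at most $2\log p$. For $r\ge0$, a union bound gives $\mathbb P(\gamma u^*>\log p+r)\le e^{-r}$. For $0\le r\le\log p$,

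$$\mathbb P(\gamma u^*<\log p-r)=\Big(\frac{1-e^r/p}{1-p^{-2}}\Big)^p\le2\exp(-e^r)\le e^{-r}.$$

So $\mathbb E|\gamma u^*-\log p|\le2$. Combining (4.5) and (4.6), and using $8\epsilon\le1$, we obtain

$$\epsilon\Lambda\ge\frac{\log p}{12}-1 .$$

Adding 96 times (4.4) gives $97\epsilon\Lambda\ge(\log p)/12$, as required. ■

**Remark 4.1** (1) An exact $L_1$ estimator is an $\epsilon$-estimator for every $\epsilon$, and the sample sizes in the four constructions do not depend on $\epsilon$. At those sample sizes, therefore, no rule for breaking ties makes the corresponding constant finite.

(2) The orders of $K_1$ and $K_3$ are attained by $T_A$, and those of $K_2$ and $K_4$ by $T_M$. We do not know whether one estimator attains all four.

## 5. Examples

**Example 5.1** A nearly flat objective

The definition of $T_A$ also makes sense for $p=1$, where the mechanism behind (3.6) can be seen in closed form. Let

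$$S(\beta)=|\beta-1|+|\beta+1|+|\kappa\beta-y_3|,\qquad0<\kappa<2t,\quad|y_3|<\kappa .$$

The exact estimate is $y_3/\kappa$. Its fitted values move at the rate $(2+\kappa)/\kappa$, which is unbounded as $\kappa\to0$.

For $T_A$ we have $g=(2+\kappa)\xi$, where $\xi$ has density $\cos^2(\pi\xi/2)$ on $[-1,1]$. Put $\xi_0=\kappa/(t(2+\kappa))$. Then $\beta(g)=y_3/\kappa$ if $|\xi|<\xi_0$, and $\beta(g)=\operatorname{sign}(\xi)$ if $|\xi|>\xi_0$. Hence

$$T_A=\frac{y_3}\kappa\Big(\xi_0+\frac{\sin\pi\xi_0}\pi\Big),\qquad\|X\Delta T_A\|_1\le2\Big(1+\frac1\epsilon\Big)|\Delta y_3| .$$

The weight given to the ill-conditioned third equation shrinks in proportion to $\kappa$, which cancels its sensitivity.

**Example 5.2** Curve fitting and derivative estimation

Shi and Lukas (2005, Example 5.2) estimate a curve and its first two derivatives by trigonometric series, and observe very different sensitivities in the three problems. For the fitted values, the bounds (3.1) and (3.3) are the same in all three. They also remain valid when positivity or concavity is imposed at finitely many points. Collinearity enters only on passing to the coefficients, through the factor $\max_{b\ne0}\|b\|_1/\|Xb\|_1$. This factor belongs to the whole design and does not vary with the active set.

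For curve fitting at the points $i/n$, with all frequencies below $n/2$, discrete orthogonality gives $\|b\|_\infty\le(2/n)\|Xb\|_1$. A change in one response therefore satisfies

$$\|\Delta T_A\|_\infty\le\frac{2\pi\sqrt p}n\Big(1+\frac1\epsilon\Big)|\Delta y_k| .$$

By contrast, a unique nondegenerate exact estimate continues to interpolate an active observation after a small change in its response. The entries of $X$ are bounded by 1, so one of its coefficients moves by at least $|\Delta y_k|/p$, however large $n$ may be.
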